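\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amsthm,algorithm,algorithmic}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The Exact Minimax Regret of Structured Contextual Bandits\\ and Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for contextual bandits with $N$ hypotheses, such as the bound for Feel-Good Thompson Sampling, add a per-round cost of exploration to a multiple of $\ln N$. Matching lower bounds have been known only for particular reward structures. We prove one for every structure and for general feedback, with the correct leading constant. Let $D(\gamma)$ be the value of the one-round game whose payoff is regret minus $\gamma$ times information. We show that the minimax regret over classes of $N$ hypotheses is
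\[
(1+o(1))\,\inf_{\gamma\ge0}\{T D(\gamma)+\gamma\ln N\}
\]
whenever $N$ is superpolynomial in $T$ and in the logarithm of the number of actions. The error term is explicit and does not otherwise depend on the structure. No convexity, localization or growth condition is needed. The formula covers classes of regression functions, policies, models and $Q$-functions. It gives the exact regret of contextual latent bandits. For linearly embeddable bandits of affine dimension $d$, the regret is asymptotically $\sqrt{dT\ln N/2}$ on every finite action set, and a variant of Feel-Good Thompson Sampling attains it.
\end{abstract}

\section{Introduction}

We study contextual bandits with a known set $\Omega$ of $N\ge 2$ hypotheses. Each $\theta\in\Omega$ has a value function $f(\theta,x,a)\in[0,1]$, and one unknown hypothesis $\theta_*$ is correct. In round $t=1,\ldots,T$:
\begin{itemize}
\item an adversary, who knows $\theta_*$ and the past, reveals a context $x_t$;
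\item the player chooses $a_t\in\cA(x_t)$;
\item the player receives a reward $r_t\in[0,1]$ with mean $f(\theta_*,x_t,a_t)$.
\end{itemize}
Writing $f(\theta,x)=\max_a f(\theta,x,a)$, the regret is
\[
\E\sum_{t=1}^T\big[f(\theta_*,x_t)-f(\theta_*,x_t,a_t)\big].
\]

Zhang \cite{zhang} proved that Feel-Good Thompson Sampling has regret $O(\sqrt{KT\ln N})$ if there are $K$ actions, or if the actions at each context embed linearly in dimension $K$. His proof has a local part, the decoupling coefficient of a single context, and a global part, an aggregation bound that costs $\ln N$. He observed that the result can be loose for structured and latent bandits, and asked whether such structure can be brought into the analysis. Behind this is a more basic question. Suppose that at each context the vectors $f(\theta,x,\cdot)$ belong to a given set. What is the best possible regret, as a function of $T$ and $N$?

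We answer this question for every such set, and for feedback much more general than a scalar reward. For a prior $\nu$ at one context, let $\Delta(\nu,a)$ be the expected regret of action $a$, and let $I(\nu,a)$ be the information that it yields. Put
\[
D(\gamma)=\sup_\nu\min_a\,[\Delta(\nu,a)-\gamma I(\nu,a)],
\qquad
U=\inf_{\gamma\ge0}\,[T D(\gamma)+\gamma\ln N].
\]
Our main result, Theorem~\ref{thm:main}, is that with at most $A$ actions the minimax regret $R^*$ satisfies
\[
\left(1-7\sqrt{\frac{\ln (eT\ln (eA))}{\ln N}}\right)U-2\;\le\;R^*\;\le\;U .
\]
The upper bound is known in several forms, and the lower bound is our contribution. Together they show that the split into a local cost and a multiple of $\ln N$ loses nothing to first order. We derive the following consequences.
\begin{itemize}
\item For every realizable structure, i.i.d.\ contexts from a known distribution already force half of the minimax regret.
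\item For linearly embeddable bandits of affine dimension $d$, the minimax regret is asymptotically $\sqrt{dT\ln N/2}$. In particular it is $\sqrt{(K-1)T\ln N/2}$ for $K$-armed bandits with expert advice.
\item For every convex reward structure, $N$ policies facing adversarial rewards have the same first-order regret as $N$ well-specified regression functions.
\item For latent bandits the regret is asymptotically either $\gamma_0\ln N$ or $2\sqrt{c_*T\ln N}$, with $c_*$ given by linear programming.
\item The same formula gives the minimax regret of contextual reinforcement learning, both model-based and value-based.
\end{itemize}
As is usual when $\sqrt{KT\ln N}$ is called minimax, the worst case is taken over all classes of size $N$. A particular class can be easier. We do not address computation.

\section{Related Work}

Upper bounds of the form $TD(\gamma)+\gamma\ln N$ originate in the information ratio of Russo and Van Roy \cite{rv}. Frequentist versions were obtained through exploration by optimization \cite{lg,frss}, the decision-estimation coefficient (DEC) \cite{fkqr}, the decoupling coefficient \cite{zhang}, and algorithmic beliefs \cite{xz}. Hypotheses that determine only a set of models are treated in \cite{lwz,cr}. Our function $D$ is the parameterized information ratio of this literature. For model classes it is a form of the offset DEC with the KL divergence.

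The known general lower bounds do not match these upper bounds. Those of \cite{fkqr,frss,fgh} use a localized or constrained coefficient, or a growth condition, and they lack the factor $\ln N$. This gap is discussed in \cite{fgh,lwz2}. A separate lower bound in terms of a fractional covering number appears in \cite{cfhqrx}; see also \cite{hw}. Lattimore \cite{lat} showed that the information ratio determines the exponent of $T$ in finite-action partial monitoring. These papers treat a fixed class, for which the factor $\ln N$ need not be tight. We fix the structure at one context and take the worst class of a given size. For that problem the offset quantity is exact, without localization.

Lower bounds that contain $\ln N$ have been proved one structure at a time. For $K$ actions, Agarwal et al.\ \cite{adkls} obtained $\Omega(\sqrt{KT\ln N/\ln K})$ in the realizable case. For bandits with expert advice \cite{acfs}, the order $\sqrt{KT\ln(N/K)}$ was settled by Chase, Ito and Mehalel \cite{cim}, following \cite{kale,ito}. Foster and Rakhlin \cite{fr} showed that a constant reward gap does not prevent $\sqrt T$ regret. These results do not identify leading constants.

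The closest earlier theorems concern full information. Cesa-Bianchi et al.\ \cite{cb} proved that $\sqrt{T\ln N/2}$ is asymptotically exact for prediction with expert advice. Vovk \cite{vovk} and Haussler, Kivinen and Warmuth \cite{hkw} proved that the constants of the aggregating algorithm are optimal for general losses. Theorem~\ref{thm:main} is a counterpart of these results for partial feedback.

The use of random experts in a lower bound comes from that work, and ultimately from random coding \cite{shannon}. With partial feedback the player controls how quickly it learns, and it sees the experts' advice before acting. We deal with the first difficulty by Blackwell approachability \cite{blackwell}. We deal with the second by the superadditivity of information, as in direct sum arguments \cite{bjks}, applied up to a stopping time.

\section{Structured Contextual Bandits}

\subsection{Structures}

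We use a formulation that includes regression classes, policy classes and reinforcement learning. It is a contextual version of the one in \cite{lwz,cr}.

\begin{definition}[Structure]
A \emph{model} $m$ on a finite action set $\cA$ consists of a regret function $\Delta_m:\cA\to[-1,1]$ and feedback distributions $P_m(\cdot|a)$, $a\in\cA$. A \emph{prediction} is a set of models. A \emph{local problem} is an action set together with a set of allowed predictions. A \emph{structure} is a collection of local problems.
\end{definition}

A problem of size $N$ with a given structure has a countable set of contexts. Each context $x$ specifies a local problem, with action set $\cA(x)$, and an allowed prediction $u(\theta,x)$ for each $\theta\in\Omega$. All of this is known to the player.

In round $t$ the adversary chooses $x_t$ and a hidden model $m_t\in u(\theta_*,x_t)$. The player sees $x_t$, chooses $a_t\in\cA(x_t)$, and observes $y_t\sim P_{m_t}(\cdot|a_t)$. Both may randomize and use the history $S_{t-1}=(x_k,a_k,y_k)_{k<t}$. The minimax regret of the structure is
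\[
R^*(T,N)=\sup_{\text{problems of size }N}\;\inf_{\text{players}}\;\sup_{\theta_*,\ \text{adversaries}}\;\E\sum_{t=1}^T\Delta_{m_t}(a_t).
\]

A set $\cM\subset[0,1]^{\cA}$ of mean reward vectors gives two structures. In both, the feedback is a Bernoulli reward with mean $m(a)$.
\begin{itemize}
\item In the \emph{regression structure}, a prediction is a single $m\in\cM$, and $\Delta_m(a)=\max_b m(b)-m(a)$. This is the problem in the introduction.
\item In the \emph{policy structure}, a prediction recommends an action $b$. It contains every $m\in\cM$, with regret function $m(b)-m(a)$. This is the problem of competing with $N$ policies under adversarial rewards.
\end{itemize}
Allowing arbitrary reward distributions on $[0,1]$ does not change $R^*$, because the player can replace $r_t$ by a Bernoulli variable with mean $r_t$.

\begin{assumption}\label{ass}
Every action set has at most $A$ elements. Within each local problem, the feedback distributions have densities with respect to a common probability measure. Some allowed prediction contains a model $m_0$ with $\Delta_{m_0}\ge0$.
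\end{assumption}

The second condition holds for discrete or Gaussian feedback. The third holds in both structures above. Assumption~\ref{ass} is in force throughout.

\subsection{The Cost of One Round}

A \emph{local prior} $\nu$ is a finitely supported distribution of pairs $(u,m)$, where $u$ is an allowed prediction of one fixed local problem and $m\in u$. Write
\[
\Delta_\nu(u,a)=\E_\nu[\Delta_m(a)\,|\,u],\qquad
P_\nu(\cdot|u,a)=\E_\nu[P_m(\cdot|a)\,|\,u],\qquad
P_\nu(\cdot|a)=\E_\nu P_m(\cdot|a).
\]
The expected regret of $a$, and the mutual information between the prediction and the feedback, are
\[
\Delta(\nu,a)=\E_\nu\Delta_m(a),\qquad
I(\nu,a)=\E_\nu\KL\big(P_\nu(\cdot|u,a)\,\|\,P_\nu(\cdot|a)\big).
\]

\begin{definition}[Cost of exploration]
For $\gamma,L\ge0$, let
\[
D(\gamma)=\sup_\nu\min_a\,[\Delta(\nu,a)-\gamma I(\nu,a)],\qquad
U(T,L)=\inf_{\gamma\ge0}\,[TD(\gamma)+\gamma L].
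\]
\end{definition}

The function $D$ is nonincreasing, and the point mass at $m_0$ shows that $D\ge0$. Hence
\begin{equation}\label{eq:scale}
U(T,\alpha L)\ge\alpha\,U(T,L)\qquad(0\le\alpha\le1).
\end{equation}

To compare $D$ with the decoupling coefficient, consider a regression structure. Suppose that the decoupling inequality of \cite{zhang} holds with coefficient $K$ for every prior, when the prior mean is used as the reference function. Average over the action of Thompson Sampling in place of minimizing over $a$, and apply Pinsker's inequality. This gives $D(\gamma)\le K/(8\gamma)$. Thus $8\gamma D(\gamma)$ can be read as the best decoupling coefficient available to any rule for choosing actions.

\section{Theoretical Analysis}\label{sec:analysis}

The definition of $D$ lets the adversary choose a new prior in every round, and it ignores whatever the player has already learned. In the real game, $\theta_*$ is chosen only once. The main step is to show that the adversary can still behave as if it drew a fresh model in every round, until the player has collected almost $\ln N$ nats of information.

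A \emph{rule} assigns a local prior $\nu_t$ to each sequence of past actions. Given a rule, the adversary draws predictions $u_t(\theta)$, $\theta\in\Omega$, independently from $\nu_t$. It shows the context $x_t$ at which each $\theta$ predicts $u_t(\theta)$, and draws $m_t$ from $\nu_t(\cdot\,|\,u_t(\theta_*))$. Only finitely many contexts can occur. They form a problem of size $N$ that does not depend on the player.

Fix a player, and let $\PP_\theta$ be the law of $S_T$ when $\theta_*=\theta$. Define
\[
\xi_t(\theta)=\ln\frac{dP_{\nu_t}(\cdot\,|\,u_t(\theta),a_t)}{dP_{\nu_t}(\cdot\,|\,a_t)}(y_t),
\qquad
\ell_t(\theta)=\sum_{k\le t}\xi_k(\theta).
\]
For a threshold $L>0$, let $\tau(\theta)$ be the first $t$ with $\ell_t(\theta)\ge L$, or $T$ if there is none.

\begin{lemma}\label{lem:fresh}
For every rule, player and $L>0$, there are $\theta\in\Omega$ and a law $\tilde\PP$ on histories with the following properties.
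\begin{enumerate}
\item[(a)] Under $\tilde\PP$, on the event $\{t\le\tau(\theta)\}$ and conditionally on $(S_{t-1},a_t)$, we have $u_t(\theta)\sim\nu_t$ and $y_t\sim P_{\nu_t}(\cdot\,|\,u_t(\theta),a_t)$.
\item[(b)] $\KL(\PP_\theta\,\|\,\tilde\PP)\le Te^L(\ln A)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditional law of $(x_t,a_t)$ given $S_{t-1}$ does not depend on $\theta_*$. Let $i_t(\theta)$ be the mutual information between $u_t(\theta)$ and $a_t$ under this law. It is a function of $S_{t-1}$. The predictions $u_t(\theta)$ are conditionally independent, so the sum of their informations about $a_t$ is at most their joint information about $a_t$. The latter is at most the entropy of $a_t$. Therefore, for every history,
\begin{equation}\label{eq:super}
\sum_{\theta\in\Omega}i_t(\theta)\le\ln A .
\end{equation}

Under $\PP_\theta$, round $t$ can be generated in three steps: first the pair $(u_t(\theta),a_t)$, then the other predictions given this pair, and then $y_t$. Define $\tilde\PP_\theta$ by changing only the first step, and only when $t\le\tau(\theta)$, an event determined by $S_{t-1}$. In that case draw the pair from the product of its two marginals. If the pair had probability zero before the change, draw the other predictions independently from $\nu_t$. Then (a) holds, and the chain rule gives
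\[
\KL(\PP_\theta\,\|\,\tilde\PP_\theta)=\sum_{t=1}^T\E_{\PP_\theta}\big[\mathbf 1\{t\le\tau(\theta)\}\,i_t(\theta)\big].
\]

Let $\QQ$ be the law of the history when every $y_t$ is drawn from $P_{\nu_t}(\cdot|a_t)$, regardless of the predictions. The density of $\PP_\theta$ with respect to $\QQ$ on $S_{t-1}$ is $e^{\ell_{t-1}(\theta)}$. This is less than $e^L$ when $t\le\tau(\theta)$. By \eqref{eq:super},
\[
\sum_{\theta}\KL(\PP_\theta\,\|\,\tilde\PP_\theta)\le e^L\sum_{t=1}^T\E_\QQ\sum_\theta i_t(\theta)\le Te^L\ln A .
\]
Choose the $\theta$ with the smallest term.
\end{proof}

Under $\tilde\PP$ the game has a simple form. In each round the adversary names $\nu_t$ and the player names $a_t$. The player pays $\Delta(\nu_t,a_t)$ and uses up, on average, $I(\nu_t,a_t)$ of a budget $L\approx\ln N$. The player may spend this budget quickly or slowly. The adversary responds by playing a prior that is nearly optimal for $D(\gamma_t)$, and by raising $\gamma_t$ whenever the player is ahead of the rate $L/T$. This gives our main result, which is proved in Appendices~\ref{apx:lower} and~\ref{apx:upper}.

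\begin{theorem}\label{thm:main}
Let $\Lambda=\ln(eT\ln(eA))$. For every structure, $T\ge1$ and $N\ge2$,
\[
\Big(1-7\sqrt{\Lambda/\ln N}\Big)\,U(T,\ln N)-2\;\le\;R^*(T,N)\;\le\;U(T,\ln N).
\]
\end{theorem}

The lower bound also holds if each context must have one fixed true model. Tag each context with the sequence of past actions, so that no context occurs twice. The hidden models can then be drawn for all contexts before the game, and some outcome of this draw is at least as hard as the average.

A constant rule gives i.i.d.\ contexts, and it loses at most a factor of two.

\begin{theorem}\label{thm:iid}
Suppose that $\Delta_m\ge0$ for all models. There is a problem of size $N$, and a known distribution on its contexts, with the following property. For every player there is a $\theta_*$ for which i.i.d.\ pairs $(x_t,m_t)$, with this context distribution, give regret at least
\[
\tfrac12\Big(1-7\sqrt{\Lambda/\ln N}\Big)\,U(T,\ln N)-2 .
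\]
\end{theorem}

Theorem~\ref{thm:main} is informative once $N$ exceeds a fixed power of $eT\ln(eA)$. Two examples show that a requirement of this kind is necessary.

For the dependence on $T$, take two actions with noiseless rewards $(\frac12,0)$ or $(\frac12,1)$. A player who takes the second action whenever an unrefuted hypothesis favors it has regret below $N/2$. Now let $T\ge16$, and give prior mass $p=T^{-1/2}$ to the second vector. This shows that $D(\gamma)\ge p/2$ for $\gamma\le1/(4h(p))$, where $h$ is the binary entropy. Hence $U(T,\ln N)=\Omega(\sqrt T/\ln T)$.

For the dependence on $A$, let the predictions be the points of $\{1,\ldots,2N\}$, and let the actions be the subsets of size $N$. There is no feedback. The regret is one if the subset misses the true point, and zero otherwise. Then $R^*=0$ and $U(T,\ln N)\ge T/2$, while $\ln A\le2N$.

\section{Examples}

We write $\kl(p\|q)$ for the KL divergence between Bernoulli distributions.

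\subsection{Convex Reward Structures}

\begin{proposition}\label{prop:convex}
If $\cM$ is convex, then its regression structure and its policy structure have the same function $D$.
\end{proposition}

\begin{proof}
Given a prior for the policy structure, let $g=\E[m|u]\in\cM$. The law of $g$ is a prior for the regression structure. At every action it has the same information and no smaller regret. Conversely, given a prior for the regression structure, let the prediction recommend a best action of $m$. The regret is unchanged, and by data processing the information does not increase.
\end{proof}

By Theorem~\ref{thm:main}, realizability therefore gives no first-order advantage in the worst case when $\ln N\gg\Lambda$. This applies, for example, to linear, Lipschitz, concave and submodular rewards on finite action sets.

\subsection{Finite Actions and Linearly Embeddable Bandits}

Consider the linearly embeddable model of \cite{zhang}, written with an intercept:
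\begin{equation}\label{eq:linear}
f(\theta,x,a)=w_0(\theta,x)+w(\theta,x)^\top\phi(x,a),\qquad\phi(x,a)\in\mathbb R^d .
\end{equation}
The case of $K$ unstructured actions has $d=K-1$. We need a centered form of the decoupling lemma of \cite{zhang,rv}.

\begin{lemma}\label{lem:dec}
Let $(g,b)$ be a finitely supported random pair, where $b$ is an action and $g$ is an affine function of the features $\phi(\cdot)\in\mathbb R^d$. Let $\bar g=\E g$, and let $a$ have the law of $b$ and be independent of $(g,b)$. Then for all $\gamma>0$,
\[
\E[g(b)-g(a)]-2\gamma\,\E(g(a)-\bar g(a))^2\le\frac d{8\gamma}.
\]
\end{lemma}

\begin{proof}
Let $v$ be the slope of $g-\bar g$, let $\psi=\phi(b)-\E\phi(b)$, and let $\Sigma=\E\psi\psi^\top$, with pseudoinverse $\Sigma^+$. Then
\[
\E[g(b)-g(a)]=\E\,v^\top\psi\le\sqrt{\E\,v^\top\Sigma v}\,\sqrt{\E\,\psi^\top\Sigma^{+}\psi}\le\sqrt{d\,\E\,v^\top\Sigma v}.
\]
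For fixed $g$, the number $v^\top\Sigma v$ is the variance of $g(a)-\bar g(a)$ over $a$, so it is at most the second moment. Finally, $\sqrt{dz}-2\gamma z\le d/(8\gamma)$ for all $z\ge0$.
\end{proof}

\begin{theorem}\label{thm:linear}
Fix a finite action set whose features affinely span $\mathbb R^d$, with $d\ge1$. Let $\cM$ consist of all affine functions of the features that take values in $[0,1]$ on the actions. For both the regression and the policy structure,
\[
R^*(T,N)\le\sqrt{dT\ln N/2}\quad\text{for all }T,N,
\]
and the ratio of the two sides tends to one when $N\to\infty$ and $T/\ln N\to\infty$. The lower bound holds with i.i.d.\ contexts.
\end{theorem}

The proof is in Appendix~\ref{apx:linear}. The constant does not depend on the shape of the action set. For this structure, $N$ need not be large compared with $T$.

Algorithm~\ref{alg} attains the constant by posterior sampling, and it does not use the embedding. Let $a(\theta,x)$ be a greedy action of $\theta$. For a distribution $p$ on $\Omega$, let $\pi_p$ be the law of $a(\theta,x_t)$ under $\theta\sim p$, let $f(p,x,a)=\E_{\theta\sim p}f(\theta,x,a)$, and put
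\[
G_t(\theta,p)=\lambda f(\theta,x_t)-\E_{a\sim\pi_p}\Big[\lambda f(\theta,x_t,a)+2\big(f(\theta,x_t,a)-f(p,x_t,a)\big)^2\Big].
\]
The first term is the Feel-Good term of \cite{zhang}. Adjusting the posterior self-consistently before sampling is an idea of Xu and Zeevi \cite{xz}, and the algorithm is a variant of their adaptive posterior sampling.

\begin{algorithm}[H]
\caption{Feel-Good Thompson Sampling with a Self-Consistent Tilt}\label{alg}
\begin{algorithmic}[1]
\STATE Let $q_1$ be uniform on $\Omega$
\FOR{$t=1,\ldots,T$}
\STATE Receive $x_t$ and find $p_t$ such that $p_t(\theta)\propto q_t(\theta)\exp G_t(\theta,p_t)$
\STATE Sample $\theta_t\sim p_t$, play $a_t=a(\theta_t,x_t)$, and receive $r_t\in[0,1]$
\STATE Set $q_{t+1}(\theta)\propto p_t(\theta)\,f(\theta,x_t,a_t)^{r_t}\,(1-f(\theta,x_t,a_t))^{1-r_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Under \eqref{eq:linear}, Algorithm~\ref{alg} with $\lambda=\sqrt{8\ln N/(dT)}$ has regret at most $\sqrt{dT\ln N/2}$.
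\end{proposition}

\begin{proof}
Since $G_t$ is continuous in $p$, Brouwer's theorem provides $p_t$. Let $Z_t$ be its normalizing constant. Lemma~\ref{lem:dec} with $\gamma=1/\lambda$ gives
\[
\ln Z_t=\E_{\theta\sim p_t}G_t(\theta,p_t)-\KL(p_t\|q_t)\le\lambda^2d/8 .
\]
Write $\bar f=f(p_t,x_t,a_t)$ and $f_*=f(\theta_*,x_t,a_t)$. By H\"older's inequality, the normalizing constant of $q_{t+1}$ is at most $\bar f^{r_t}(1-\bar f)^{1-r_t}$. Hence
\[
\E\ln\frac{q_{t+1}(\theta_*)}{p_t(\theta_*)}\ge\E\,\kl(f_*\|\bar f)\ge2\,\E(f_*-\bar f)^2 .
\]
Adding $\ln(p_t(\theta_*)/q_t(\theta_*))=G_t(\theta_*,p_t)-\ln Z_t$ cancels the squared term:
\[
\E\ln\frac{q_{t+1}(\theta_*)}{q_t(\theta_*)}\ge\lambda\,\E[f(\theta_*,x_t)-f_*]-\frac{\lambda^2d}{8}.
\]
The left sides sum to at most $\ln N$. So the regret is at most $(\ln N)/\lambda+\lambda dT/8$.
\end{proof}

\subsection{Latent Bandits}

Let $\cM\subset(0,1)^{\cA}$ be finite, and suppose that each $m\in\cM$ has a unique best action $a(m)$. In the regression structure, every context has one of finitely many latent types with known rewards, and a hypothesis maps contexts to types. This is a contextual form of latent bandits \cite{mm,hong}. Define $c_*=\max_{m\in\cM} c(m)$, where
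\[
c(m)=\min_{\eta\ge0}\Big\{\sum_a\eta_a\Delta_m(a)\;:\;\sum_a\eta_a\,\kl(m'(a)\|m(a))\ge\Delta_{m'}(a(m))\ \text{ for all }m'\in\cM\Big\}.
\]
This resembles the program of Graves and Lai \cite{gl}. Here the divergence is reversed, and each alternative is weighted by the regret of overlooking it.

\begin{theorem}\label{thm:latent}
Let $\ln N/\ln T\to\infty$ and $T/\ln N\to\infty$. If $c_*>0$, then
\[
R^*(T,N)=(2+o(1))\sqrt{c_*T\ln N}.
\]
If $c_*=0$, then $\gamma_0=\inf\{\gamma:D(\gamma)=0\}$ is finite and $R^*(T,N)=(\gamma_0+o(1))\ln N$.
\end{theorem}

The proof is in Appendix~\ref{apx:latent}. We have $c_*=0$ exactly when $m'(a(m))=m(a(m))$ implies $a(m')=a(m)$. Without contexts, this condition separates bounded from logarithmic regret \cite{gl,lm}. With contexts, it separates $\ln N$ from $\sqrt{T\ln N}$.

\section{Generalization to Reinforcement Learning}

Let $\mathcal C$ be any nonempty family of episodic MDPs with horizon $H$, a common set of at most $S$ states per step, $K$ actions, and rewards in $\{0,1\}$. Transitions may be random. Each context has its own unknown MDP in $\mathcal C$, and the adversary chooses the context of each episode.

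We regard an episode as one round. An action is a deterministic history-dependent policy $\pi$. Every randomized strategy within an episode is a mixture of such policies. The feedback is the trajectory, and $\Delta_M(\pi)=(V_M^*-V_M^\pi)/H$, where $V_M^\pi$ is the expected return of $\pi$ in $M$ and $V_M^*$ is its maximum. There are three standard kinds of hypothesis:
\begin{itemize}
\item a model $M$, which predicts $\{M\}$;
\item a $Q$-function $f$, which predicts the set of $M\in\mathcal C$ whose optimal $Q$-function is $f$;
\item a policy, which predicts the set of $M\in\mathcal C$ in which it is optimal.
\end{itemize}
The second is the realizability assumption of \cite{zhang}. Each kind defines a structure, with its own functions $D$ and $U$.

\begin{theorem}\label{thm:rl}
Let $\Lambda'=\ln(eT)+H\ln(2S)+\ln\ln(eK)$. For every family $\mathcal C$ and each kind of hypothesis, the minimax regret over $T$ episodes with $N$ hypotheses lies between
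\[
H\Big[\Big(1-7\sqrt{\Lambda'/\ln N}\Big)U(T,\ln N)-2\Big]
\qquad\text{and}\qquad H\,U(T,\ln N).
\]
\end{theorem}

\begin{proof}
A deterministic policy assigns an action to each sequence of past states and rewards ending in the current state. There are at most $\sum_{h\le H}S^h2^{h-1}\le(2S)^H$ such sequences. So $\ln A\le(2S)^H\ln K$, and $\Lambda\le\Lambda'$. Apply Theorem~\ref{thm:main} and the remark that follows it.
\end{proof}

The number of policies here is doubly exponential in $H$, so it matters that Theorem~\ref{thm:main} depends on $A$ only through $\ln\ln A$. No completeness or rank assumption is made. Such assumptions enter only through the value of $D$.

For a closed form, suppose that the transitions and the initial state are known and deterministic, with $S_0$ reachable states in steps $1,\ldots,H$. Suppose also that an episode yields a single binary reward, whose mean is an arbitrary sum of terms along the path. The indicator vectors of the paths are the vertices of a flow polytope. It has $KS_0$ coordinates, $S_0$ independent equality constraints, and a strictly positive point, so its dimension is $(K-1)S_0$. By Theorem~\ref{thm:linear}, the minimax regret is asymptotically $\sqrt{(K-1)S_0T\ln N/2}$.

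\section{Conclusion}

For large hypothesis classes, a one-round game determines the minimax regret of a contextual problem, including its leading constant. To find the regret of a new structure it is enough to evaluate $D$, and no separate lower bound has to be constructed. For linearly embeddable bandits the centered decoupling inequality is asymptotically tight, and posterior sampling with a Feel-Good term is minimax to first order.

Several questions remain open. For a general structure, we determine the regret with i.i.d.\ contexts only within a factor of two. We do not know the true size of the second-order term in Theorem~\ref{thm:main}. Finally, the theorem does not give the regret of a particular class. Linear functions with a few arms, also raised in \cite{zhang}, are one such class; see \cite{jin} for recent work on them.

\appendix

\section{Proof of the Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:iid}}\label{apx:lower}

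Let $n=\lceil e^{4\Lambda}\rceil$ and $B=2+\ln n$. Since $\Lambda\ge1$, we have $B\le6.02\Lambda$. Call a local prior \emph{coarse} if every prediction in its support has mass at least $1/n$. Under a coarse prior, $\xi_t(\theta)\le\ln n$ and $I(\nu,a)\le\ln n$. The next lemma is the reason that no assumption on likelihood ratios is needed.

\begin{lemma}\label{lem:coarse}
For every local prior $\nu$ there is a coarse prior $\hat\nu$ on the same local problem such that, for all $a$,
\[
\Delta(\hat\nu,a)\ge\Delta(\nu,a)-\frac1{2T},\qquad I(\hat\nu,a)\le I(\nu,a)+\frac1{2T}.
\]
\end{lemma}

\begin{proof}
Draw predictions $u_1,\ldots,u_n$ independently from $\nu$. Let $\hat\nu$ choose $u_V$, with $V$ uniform on $\{1,\ldots,n\}$, and then choose the model from $\nu(\cdot|u_V)$. This prior is coarse. Consider the at most $2A$ random variables
\[
\Delta(\nu,a)-\Delta(\hat\nu,a),\qquad I(\hat\nu,a)-I(\nu,a).
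\]
Those of the first kind have mean zero. Those of the second kind have mean at most zero, because mutual information is concave in the input distribution.

Changing $u_j$ changes a variable of the first kind by at most $2/n\le(1+\ln n)/n$. For the second kind, let $y$ be the feedback of $a$. The chain rule gives
\[
I(\hat\nu,a)=I(V;y)=I(\mathbf 1\{V=j\};y)+(1-1/n)\,I(V;y\mid V\ne j).
\]
The last term does not depend on $u_j$, and the term before it lies in $[0,(1+\ln n)/n]$. By the bounded differences inequality, each variable is sub-Gaussian about its mean, with variance proxy $(1+\ln n)^2/(4n)$. Since $1+\ln n\le1.9\,n^{1/4}$, their expected maximum is at most
\[
(1+\ln n)\sqrt{\frac{\ln(2A)}{2n}}\le\frac{1.9\sqrt{\ln(2A)/2}}{eT\ln(eA)}\le\frac1{2T}.
\]
Some outcome of the draw therefore has the required properties.
\end{proof}

From now on, $\theta$ and $\tilde\PP$ are given by Lemma~\ref{lem:fresh}, and $\tilde\E$ denotes expectation under $\tilde\PP$. We omit $\theta$ from $\xi_t$, $\ell_t$ and $\tau$, and write
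\[
\rho=L/T,\qquad I_t=I(\nu_t,a_t),\qquad J=\sum_{t\le\tau}I_t .
\]

\begin{lemma}\label{lem:stop}
If the rule uses only coarse priors and $L\ge\ln n$, then
\[
\tilde\E J\le2L,\qquad\tilde\E\max(\rho\tau,J)\ge L-\sqrt{BL/2}.
\]
\end{lemma}

\begin{proof}
We use the standard inequality $z^2\le(2+z_+)(z-1+e^{-z})$. For $z\le0$ it follows from $e^{-z}\ge1-z+z^2/2$. For $z\ge0$ the difference of the two sides is $z-2+(2+z)e^{-z}$, which vanishes at zero and is nondecreasing.

Condition on $(S_{t-1},a_t)$, with $t\le\tau$. By Lemma~\ref{lem:fresh}(a), $\xi_t$ has mean $I_t$, and $e^{-\xi_t}$ has mean at most one. Since $\xi_t\le\ln n$, the inequality shows that $\xi_t^2$ has mean at most $BI_t$. Thus $\ell_\tau-J$ is a stopped martingale with mean zero and variance at most $B\,\tilde\E J$. Also $\ell_\tau\le L+\ln n\le2L$, which gives $\tilde\E J\le2L$. It follows that
\[
\tilde\E(\ell_\tau-J)_+=\tfrac12\tilde\E|\ell_\tau-J|\le\sqrt{BL/2}.
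\]
If $\tau=T$ then $\rho\tau=L$, and otherwise $\ell_\tau\ge L$. In both cases $\max(\rho\tau,J)\ge L-(\ell_\tau-J)_+$.
\end{proof}

We now prove the lower bound in Theorem~\ref{thm:main}. Write $U=U(T,\ln N)$ and $\varepsilon=\sqrt{\Lambda/\ln N}$. The model $m_0$ shows that $R^*\ge0$, so we may assume that $\varepsilon<1/7$. Set
\[
L=\ln N-3\Lambda,\qquad R=U(T,L-1)-1,\qquad s=R/L .
\]
Then $L\ge\frac{46}{49}\ln N\ge46\Lambda\ge\ln n$. By \eqref{eq:scale},
\begin{equation}\label{eq:R}
R\ge(1-4\varepsilon^2)U-1\ge(1-0.6\,\varepsilon)U-1 .
\end{equation}
If $R\le0$ the claim is trivial, so assume that $R>0$.

\paragraph{The rule.}
For each $\gamma\ge0$, take a prior within $1/(2T)$ of the supremum defining $D(\gamma)$, and apply Lemma~\ref{lem:coarse}. This gives a coarse prior $\nu^\gamma$ with
\[
\Delta(\nu^\gamma,a)-\gamma I(\nu^\gamma,a)\ge D(\gamma)-(1+\gamma)/T\qquad\text{for all }a.
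\]
Since $TD(\gamma)\ge U(T,L-1)-\gamma(L-1)$, we obtain
\begin{equation}\label{eq:half}
\Delta(\nu^\gamma,a)\ge s\rho+\gamma\,\big(I(\nu^\gamma,a)-\rho\big)\qquad\text{for all }a .
\end{equation}
The rule is $\nu_t=\nu^{\gamma_t}$, where
\[
\gamma_t=\beta\,(W_{t-1})_+,\qquad W_t=\sum_{k\le t}(I_k-\rho),\qquad\beta=\frac s{\sqrt{3BL}} .
\]
It depends only on past actions, so Lemma~\ref{lem:fresh} applies.

\paragraph{Regret under $\tilde\PP$.}
Let $X=\sum_{t\le\tau}\Delta_{\nu_t}(u_t(\theta),a_t)$. By Lemma~\ref{lem:fresh}(a), $\tilde\E X=\tilde\E\sum_{t\le\tau}\Delta(\nu_t,a_t)$. We claim that
\begin{equation}\label{eq:ideal}
\tilde\E X\ge(1-6.2\,\varepsilon)R .
\end{equation}
If $\rho>\ln n$, then every $\gamma_t$ is zero and $\tau=T$. In this case \eqref{eq:half} gives $\tilde\E X\ge s\rho T=R$.

Suppose that $\rho\le\ln n$. The function $w\mapsto\frac\beta2w_+^2$ has a $\beta$-Lipschitz derivative, so
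\[
\gamma_t(I_t-\rho)\ge\tfrac\beta2(W_t)_+^2-\tfrac\beta2(W_{t-1})_+^2-\tfrac\beta2(I_t-\rho)^2 .
\]
We also have
\[
(I_t-\rho)^2\le B(I_t+\rho),\qquad
\tfrac\beta2w_+^2\ge sw_+-\tfrac{s^2}{2\beta},\qquad
\rho\tau+(W_\tau)_+=\max(\rho\tau,J).
\]
Summing \eqref{eq:half} over $t\le\tau$ and using these facts gives
\[
\sum_{t\le\tau}\Delta(\nu_t,a_t)\ge s\max(\rho\tau,J)-\frac{s^2}{2\beta}-\frac{\beta B}2(J+L).
\]
By Lemma~\ref{lem:stop} and the choice of $\beta$,
\[
\tilde\E X\ge s\Big(L-\sqrt{BL/2}-\sqrt{3BL}\Big)\ge R\Big(1-2.44\sqrt{B/L}\Big).
\]
Since $B/L\le6.02\cdot\frac{49}{46}\,\varepsilon^2$, this proves \eqref{eq:ideal}.

\paragraph{Regret in the real game.}
Lemma~\ref{lem:fresh}(b) gives $\KL(\PP_\theta\|\tilde\PP)\le Te^{-3\Lambda}\ln A\le e^{-3}T^{-2}$. Since $|X|\le T$, Pinsker's inequality gives $\E_{\PP_\theta}X\ge\tilde\E X-1$.

Take $\theta_*=\theta$. The adversary follows the rule up to and including round $\tau$. After that it uses the model $m_0$, at one extra context where every hypothesis makes a prediction containing $m_0$. These later rounds have nonnegative regret. For $t\le\tau$, the model $m_t$ is independent of $a_t$ given $(S_{t-1},x_t)$. So the expected regret up to round $\tau$ equals $\E_{\PP_\theta}X$. By \eqref{eq:R} and \eqref{eq:ideal}, the total regret is at least
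\[
(1-6.2\,\varepsilon)R-1\ge(1-7\varepsilon)U-2 .
\]
This proves the lower bound in Theorem~\ref{thm:main}.

\paragraph{Proof of Theorem~\ref{thm:iid}.}
The cases $\varepsilon\ge1/7$ and $R\le0$ are again trivial. Otherwise use the constant rule $\nu_t=\nu^{s/2}$ in all $T$ rounds. The pairs $(x_t,m_t)$ are then i.i.d., and the law of $x_t$ does not depend on $\theta_*$. By \eqref{eq:half},
\[
\sum_{t\le\tau}\Delta(\nu_t,a_t)\ge\tfrac s2(\rho\tau+J)\ge\tfrac s2\max(\rho\tau,J).
\]
Lemma~\ref{lem:stop} gives $\tilde\E X\ge\frac12(1-6.2\,\varepsilon)R$. The rounds after $\tau$ have nonnegative regret by assumption. Passing to $\PP_\theta$ as above and using \eqref{eq:R} completes the proof.

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{apx:upper}

This is the exploration-by-optimization argument of \cite{lg,frss,lwz}, included for completeness. Fix $\gamma>0$ and $\delta\in(0,1)$.

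\begin{lemma}\label{lem:exo}
Let $x$ be a context and let $q$ be a strictly positive distribution on $\Omega$. There are a distribution $p$ on $\cA(x)$ and strictly positive distributions $w(\cdot|a,y)$ on $\Omega$ such that, for all $\theta$ and all $m\in u(\theta,x)$,
\[
\E_{a\sim p}\Big[\Delta_m(a)-\gamma\,\E_{y\sim P_m(\cdot|a)}\ln\frac{w(\theta|a,y)}{q(\theta)}\Big]\le D(\gamma)-\gamma\ln(1-\delta).
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the dominating measure in Assumption~\ref{ass}. Let $\mathcal K$ be the set of pairs $(p,h)$ with
\[
h(a,\theta,y)=p(a)\ln\frac{w(\theta|a,y)}{q(\theta)},\qquad w(\theta|a,y)\ge\delta q(\theta),\qquad\sum_\theta w(\theta|a,y)\le1 .
\]
A convex combination of such pairs corresponds to a geometric mean of the functions $w$. So $\mathcal K$ is convex, by H\"older's inequality. The functions $h$ are uniformly bounded. Passing to almost everywhere convergent subsequences shows that $\mathcal K$ is closed when each $h(a,\theta,\cdot)$ is given the $L^2(\mu)$ norm. Hence $\mathcal K$ is weakly compact.

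The left side of the claim is affine in $(p,h)$. It is norm continuous on $\mathcal K$ by bounded convergence, and therefore weakly lower semicontinuous. The Kneser--Fan minimax theorem \cite{fan} says that $\min\sup=\sup\min$ for a biaffine function on two convex sets, if the minimizing set is compact and the function is lower semicontinuous on it. So it suffices to treat the average of the left side under an arbitrary finitely supported law $\chi$ of pairs $(\theta,m)$ with $m\in u(\theta,x)$.

Let $\nu$ be the law of $(u(\theta,x),m)$ under $\chi$. Take $w(\theta|a,y)=(1-\delta)\chi(\theta|a,y)+\delta q(\theta)$, where $\chi(\theta|a,y)$ is the posterior. For each $a$,
\[
\E\ln\frac{w(\theta|a,y)}{q(\theta)}\ge\ln(1-\delta)+I(\theta;y)\ge\ln(1-\delta)+I(\nu,a).
\]
The first step drops the KL divergence between the law of $\theta$ and $q$, and the second is data processing. Now let $p$ be the point mass at a minimizer of $\Delta(\nu,a)-\gamma I(\nu,a)$. Finally, normalizing $w$ to sum to one can only decrease the left side of the claim.
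\end{proof}

The player starts with $q_1$ uniform. In round $t$ it applies the lemma to $(x_t,q_t)$, draws $a_t\sim p$, and sets $q_{t+1}=w(\cdot|a_t,y_t)$. At an arbitrarily small extra cost, the choice of $(p,w)$ can be made piecewise constant in $q_t$, and hence measurable. Summing the lemma at $(\theta_*,m_t)$, the logarithms telescope to at most $\ln N$. The regret is therefore at most
\[
TD(\gamma)+\gamma\ln N-\gamma T\ln(1-\delta).
\]
Let $\delta\to0$ and take the infimum over $\gamma>0$. Since $D$ is nonincreasing, this equals the infimum over $\gamma\ge0$.

\section{Proof of Theorem~\ref{thm:linear}}\label{apx:linear}

Given a prior for the regression structure, apply Lemma~\ref{lem:dec} with $g=m$ and with $b$ a best action of $m$. Pinsker's inequality gives $I(\nu,a)\ge2\,\E(g(a)-\bar g(a))^2$ for each fixed $a$. Hence $D(\gamma)\le d/(8\gamma)$. By Proposition~\ref{prop:convex}, the same holds for the policy structure. Theorem~\ref{thm:main} now gives the upper bound.

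For the lower bound it suffices to treat the regression structure, since a regression class induces a class of greedy policies with the same regret. We use John's theorem \cite{john} for the ellipsoid of least volume containing the features. It gives affine coordinates in which $\|\phi(a)\|\le1$ for all $a$, and a random vector $v$, supported on features of norm one, such that
\[
\E v=0,\qquad\E vv^\top=\mathrm{Id}/d .
\]

Fix $\alpha\in(0,1)$, and set
\[
\kappa=(1-\alpha)\sqrt{d\ln N/(2T)},\qquad L=(1-\alpha)\ln N .
\]
Then $\kappa\to0$, and we may assume that $\kappa\le1/4$. Let $\nu$ be the law of $m(a)=\frac12+\kappa v^\top\phi(a)$. We have $\Delta_m(a)=\kappa(1-v^\top\phi(a))$, so $\Delta(\nu,a)=\kappa$. For $|z|\le\frac12$,
\[
\kl\big(\tfrac12+z\,\big\|\,\tfrac12\big)=\sum_{j\ge1}\frac{(2z)^{2j}}{2j(2j-1)}\le2z^2(1+2z^2).
\]
Therefore $I(\nu,a)\le2\kappa^2(1+2\kappa^2)/d$. Use the constant rule $\nu$, with $I_t$ and $J$ as in Appendix~\ref{apx:lower}. Then $J\le(1+o(1))(1-\alpha)^2\ln N$, and Lemma~\ref{lem:fresh} gives
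\[
\KL(\PP_\theta\|\tilde\PP)\le TN^{-\alpha}\ln A=o(T).
\]

Suppose that under $\tilde\PP$ a variable $Y$ is a sum of $T$ martingale differences, each bounded by $b$ in absolute value. Then $\tilde\E e^{\lambda|Y|}\le2e^{\lambda^2b^2T/2}$ for all $\lambda>0$. The Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
\E_{\PP_\theta}|Y|\le b\sqrt{2T\big(\KL(\PP_\theta\|\tilde\PP)+\ln2\big)}=o(bT).
\end{equation}

Here each prediction is a single model, so we identify $m_t$ with $u_t(\theta)$. Put $k_t=\kl(m_t(a_t)\|\frac12)$ and
\[
Y_1=\sum_{t\le\tau}(\Delta_{m_t}(a_t)-\kappa),\qquad
Y_2=\sum_{t\le\tau}(k_t-I_t),\qquad
Y_3=\sum_{t\le\tau}(\xi_t-k_t).
\]
By Lemma~\ref{lem:fresh}(a), \eqref{eq:dv} applies to $Y_1$ with $b=\kappa$ and to $Y_2$ with $b=3\kappa^2$. Thus $\E_{\PP_\theta}|Y_1|=o(\kappa T)$ and $\E_{\PP_\theta}|Y_2|=o(\ln N)$. Under $\PP_\theta$ itself, $Y_3$ is a sum of martingale differences of size $O(\kappa)$. So $\E_{\PP_\theta}|Y_3|=O(\kappa\sqrt T)=o(\ln N)$.

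If $\tau<T$, then
\[
Y_2+Y_3=\ell_\tau-J\ge\big(\alpha(1-\alpha)-o(1)\big)\ln N .
\]
By Markov's inequality, $\PP_\theta(\tau<T)\to0$. The regret of every round is nonnegative, so the total regret is at least
\[
\E_{\PP_\theta}[\kappa\tau+Y_1]=(1-o(1))\,\kappa T=(1-\alpha-o(1))\sqrt{dT\ln N/2}.
\]
Since $\alpha$ was arbitrary, the theorem follows.

\section{Proof of Theorem~\ref{thm:latent}}\label{apx:latent}

We show that $\gamma D(\gamma)\to c_*$ as $\gamma\to\infty$. Fix $\delta\in(0,1)$, and write $k_a(m',m)=\kl(m'(a)\|m(a))$. Each program $c(m)$ is feasible, because distinct models differ at some action.

For the upper bound, it is enough to consider priors with $\Delta(\nu,a)-\gamma I(\nu,a)>0$ for all $a$. For such a prior every $I(\nu,a)$ is below $1/\gamma$. By Pinsker's inequality, every coordinate of the model then has variance $O(1/\gamma)$. Since $\cM$ is finite, $\nu$ gives mass $1-O(1/\gamma)$ to a single model $m$. By continuity of $\kl$, for all large $\gamma$,
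\[
I(\nu,a)\ge(1-\delta)\sum_{m'}\nu(m')\,k_a(m',m)\qquad\text{for all }a.
\]
Let $\eta$ be optimal for $c(m)$, and let $\eta'=\eta/(1-\delta)$. The constraints of the program give
\begin{equation}\label{eq:lat}
\sum_a\eta'_aI(\nu,a)\ge\Delta(\nu,a(m)).
\end{equation}
Give each action $a$ probability $\eta'_a/\gamma$, and add the remaining probability to $a(m)$. By \eqref{eq:lat}, the average of $\Delta(\nu,a)-\gamma I(\nu,a)$ is at most
\[
\frac1\gamma\sum_a\eta'_a\Delta(\nu,a)\le\frac{c_*+o(1)}{(1-\delta)\gamma}.
\]
Hence $\limsup\gamma D(\gamma)\le c_*$. If $c_*=0$, then $\eta$ is supported on $a(m)$, and for large $\gamma$ the inequality \eqref{eq:lat} contradicts the choice of $\nu$. In that case $D(\gamma)=0$ for all large $\gamma$.

For the lower bound, choose $m$ with $c(m)=c_*$. Linear programming duality gives weights $\omega(m')\ge0$ such that
\[
\sum_{m'}\omega(m')\Delta_{m'}(a(m))=c_*,\qquad
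\sum_{m'}\omega(m')k_a(m',m)\le\Delta_m(a)\quad\text{for all }a.
\]
Let $\nu$ give mass $(1-\delta)\omega(m')/\gamma$ to each $m'\ne m$, and the rest to $m$. The mixture $P_\nu(\cdot|a)$ minimizes the average divergence to a reference distribution, so
\[
\gamma I(\nu,a)\le\gamma\sum_{m'}\nu(m')k_a(m',m)\le(1-\delta)\Delta_m(a).
\]
At $a=a(m)$, the payoff $\Delta(\nu,a)-\gamma I(\nu,a)$ therefore equals $(1-\delta)c_*/\gamma$. At any other action it is at least $\delta\Delta_m(a)-O(1/\gamma)$. Hence $\liminf\gamma D(\gamma)\ge c_*$.

Now let $T/\ln N\to\infty$. If $c_*>0$, then $D$ is positive and nonincreasing, so bounded values of $\gamma$ cost order $T$. The infimum is thus governed by large $\gamma$, and $U(T,\ln N)=(2+o(1))\sqrt{c_*T\ln N}$. If $c_*=0$, then $U(T,\ln N)\le\gamma_0\ln N$. For any $0\le\gamma_1<\gamma_0$, all $\gamma\le\gamma_1$ cost at least $TD(\gamma_1)$, which is of order $T$. So $U(T,\ln N)=(\gamma_0+o(1))\ln N$. In both cases Theorem~\ref{thm:main} completes the proof, since $\Lambda/\ln N\to0$.

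\end{document}
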